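# Sharp Invertibility Range of the Discrete Cosh-Weighted Finite Hilbert Transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discretization of $\int_{-1}^{1}[f(t)\cosh(\mu(s-t))/(s-t)]dt$ by $N$-point cosine and sine transforms is known to be invertible for $|\mathrm{Im}\,\mu|<\pi/4$. We prove that it is invertible, with a stability bound independent of $N$, for every complex $\mu$ with $|\mu|\le\lambda N$. Here $\lambda=0.66274\ldots$ is the Laplace limit, and this constant is best possible. For $\mu=i\eta$, the first singular matrix occurs at $\eta=\lambda N+O(\log N)$ and is located up to an error $o(1)$. For large $N$, stability extends to $\mu/N$ in Kapteyn's eye-shaped region, and singular constants approach an explicit lattice along its boundary. An example shows that, just beyond the threshold, the scheme returns a wrong multiple of the solution even where the matrix is invertible.

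## I. Preliminaries and background

Let $I=(-1,1)$ and $w(t)=\sqrt{1-t^2}$. Let $L^2_d(I)$ be the Hilbert space with norm $\|f\|_d^2=\frac1\pi\int_{-1}^1|f|^2w^{-1}dt$. For $\mu\in\mathbb C$, the cosh-weighted finite Hilbert transform (FHT) is the principal value integral

$$H_\mu f(s)=\frac1\pi\int_{-1}^1\frac{\cosh[\mu(s-t)]}{s-t}f(t)\,dt,\qquad s\in I. \tag{1.1}$$

Real $\mu$ is the attenuation in half-scan single photon emission computed tomography (SPECT) [11]. Imaginary $\mu$ occurs in models of ultrasound and seismic imaging [14]. Throughout, $\eta=\mathrm{Im}\,\mu$. The ordinary FHT satisfies

$$H_0[\sin(n\arccos t)](s)=\cos(n\arccos s),\qquad n\ge1. \tag{1.2}$$

You [14, Section IV] built a discretization of (1.1) on this relation. For $N\ge2$, take the nodes

$$s_j=\cos\frac{(j+\frac12)\pi}{N}\quad(0\le j<N),\qquad t_m=\cos\frac{m\pi}N\quad(0<m<N). \tag{1.3}$$

On either grid, $\|\cdot\|_N^2$ is $1/N$ times the sum of the squared moduli. Let $\mathbf H$ be the $N\times(N-1)$ matrix that sends $\{\sin(n\arccos t_m)\}$ to $\{\cos(n\arccos s_j)\}$ for $0<n<N$. It is an isometry with entries $w(t_m)/[N(s_j-t_m)]$. The discrete cosh-weighted FHT is

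$$(\mathbf A_\mu\vec f)_j=\sum_{m=1}^{N-1}\cosh[\mu(s_j-t_m)]\,\mathbf H_{jm}f_m. \tag{1.4}$$

This is also the Gauss–Chebyshev rule of Erdogan and Gupta [4] applied to (1.1). We study the square system

$$(\mathbf A_\mu\vec f)_j+c\cosh(\mu s_j)=F(s_j),\qquad 0\le j<N, \tag{1.5}$$

in which the scalar unknown $c$ absorbs inconsistent data.

Put $\mathbf D_s=\mathrm{diag}\tanh(\mu s_j)$ and $\mathbf D_t=\mathrm{diag}\tanh(\mu t_m)$. The kernel of $\mathbf H^T$ consists of the constant vectors. So, whenever $\mathbf D_s$ and $\mathbf D_t$ are defined, eliminating $c$ turns (1.5) into

$$[\mathbf I-\mathbf H^T\mathbf D_s\mathbf H\mathbf D_t]\{\cosh(\mu t_m)f_m\}=\mathbf H^T\{F(s_j)/\cosh(\mu s_j)\}. \tag{1.6}$$

This is equation (4.20) of [14]. Denote by $Z_N$ the set of $\mu$ for which (1.5) is singular. It is symmetric about both axes.

To describe $Z_N$, cut the $\kappa$-plane along $(-\infty,-1]$ and $[1,\infty)$, and define

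$$\sigma=\sqrt{1-\kappa^2}\quad(\mathrm{Re}\,\sigma>0),\qquad \zeta=\frac{\kappa}{1+\sigma},\qquad\Omega(\kappa)=\zeta e^{\sigma}. \tag{1.7}$$

Since $\zeta^2=(1-\sigma)/(1+\sigma)$, we have $|\zeta|<1$. The set $K=\{|\Omega|<1\}$ is the eye-shaped region from the theory of Kapteyn series [13]. Its boundary meets the axes at $\pm1$ and $\pm i\lambda$. The *Laplace limit* $\lambda=0.66274\ldots$ is the positive root of

$$\lambda e^{\sqrt{1+\lambda^2}}=1+\sqrt{1+\lambda^2}.$$

The following facts are classical; see [13, §8.7].

**Lemma 1**. *If $\kappa\ne0$, $z=\zeta e^{i\vartheta}$ and $y=(z^{-1}-z)/2$, then*

$$\kappa y=\sigma\cos\vartheta-i\sin\vartheta,\qquad ze^{\kappa y}=\Omega(\kappa)\,e^{-\sigma(1-\cos\vartheta)+i(\vartheta-\sin\vartheta)}. \tag{1.8}$$

*If $|\kappa|\le\lambda$, then $|\Omega(\kappa)|\le1$ and $|\zeta|^2<0.15$.*

**Proof**. The relations $\kappa/\zeta=1+\sigma$ and $\kappa\zeta=1-\sigma$ give (1.8). Since $\kappa\Omega'/\Omega=\sigma$, the derivatives of $\log|\Omega|$ with respect to $\log|\kappa|$ and $\arg\kappa$ are $\mathrm{Re}\,\sigma$ and $-\mathrm{Im}\,\sigma$. Both are positive in the first quadrant. By symmetry, $|\Omega(\kappa)|\le|\Omega(i\lambda)|=1$ for $|\kappa|\le\lambda$. Finally, $|\kappa|<2/3$ implies $\mathrm{Re}\,\sigma>\sqrt5/3$, so $|\zeta|<2/(3+\sqrt5)$. □

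We now review earlier work. Numerical inversions of (1.1) appeared in [7, 9], and it was observed in [7] that larger attenuation calls for finer sampling. Bertola, Katsevich and Tovbis [1] found the range of $H_\mu$ and explicit inversion formulas. You [15] rederived those formulas for all complex $\mu$ and evaluated them numerically. Thus $H_\mu$ is injective on $L^2_d(I)$ for every $\mu$.

Much less is known about the matrix. In [14], system (1.6) is shown to be invertible for real $\mu$ because $|\tanh(\mu s)|<1$. The argument extends to the strip $|\eta|<\pi/4$, as noted there for the continuous problem. The general theory of the Gauss–Chebyshev method [5] gives solvability for a fixed kernel and sufficiently large $N$. We know of no earlier result that determines how large $N$ must be.

This paper determines that threshold. Theorem 1 proves invertibility, stability and accuracy for $|\mu|\le\lambda N$ and every $N$, and for $\mu/N$ in any compact subset of $K$ when $N$ is large. Theorem 2 shows that $K$ cannot be enlarged across any non-real boundary point, by locating all nearby singular constants. In particular, the range $|\eta|<\pi/4$ for $\mu=i\eta$ extends to $|\eta|\le\lambda N$, and no larger multiple of $N$ is possible. Theorem 3 shows that the failure is not confined to isolated values of $\mu$.

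Some of the ideas have precedents in other problems. Pérez-García, Santilli and Tierz [10] found the critical value $\lambda/2$, and a dependence on the parity of $N$, for determinants of Bessel functions arising in spin chains. Our passage from a finite matrix to a Fredholm determinant is in the spirit of the Borodin–Okounkov formula [3]. The mechanism by which successive terms of a determinant dominate in logarithmically spaced layers is known from Khruslov's asymptotic solitons [8] and from random matrix theory [2].

## II. Reduction to a Functional Equation

Let $\mathcal O$ be the space of holomorphic functions on $\mathbb C\setminus\{0\}$. We write $\tilde g(z)=g(1/z)$ and

$$x=\frac{z^{-1}+z}2,\qquad y=\frac{z^{-1}-z}2,\qquad q=z^{2N},\qquad b_\pm=qe^{\pm2\mu y}. \tag{2.1}$$

Then $x-y=z$ and $b_-(z)=b_+(-z)$. At $z=e^{i\theta}$ we have $x=\cos\theta$, $y=-i\sin\theta$ and $|e^{\pm\mu y}|\le e^{|\eta|}$.

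The data in (1.5) will be samples of an entire function $F$. In formulas involving $z$, the letter $F$ means $F(x)$. Call $V\in\mathcal O$ *admissible* for $F$ if the functions

$$u_+=(1-q)Fe^{\mu y}+V-b_+\tilde V,\qquad u_-=(1-q)Fe^{-\mu y}-\tilde V+b_-V \tag{2.2}$$

are holomorphic at $z=0$ and $u_+(0)=u_-(0)$.

**Lemma 2**. *The admissible functions correspond bijectively to the solutions of (1.5) through*

$$2if_m=\big[e^{-\mu y}V-e^{\mu y}\tilde V\big]_{z=e^{im\pi/N}},\qquad c=u_+(0). \tag{2.3}$$

**Proof**. Given any pair $(\vec f,c)$, write $e^{\pm\mu t_m}f_m=\sum_{n=1}^{N-1}a_n^\pm\sin(nm\pi/N)$ and put

$$\Phi_\pm=c+\sum_{n=1}^{N-1}a_n^\pm z^n,\qquad \rho_\pm=e^{\mp\mu x}(\Phi_\pm-q\tilde\Phi_\pm).$$

The functions $\rho_\pm\in\mathcal O$ have three properties:

(a) $q\tilde\rho_\pm=-\rho_\pm$;

(b) $e^{\pm\mu y}\rho_\pm$ are holomorphic at $0$ and have the same value there;

(c) $\rho_+=\rho_-$ wherever $q=1$.

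The common value in (b) is $c$. The common value in (c) at $z=e^{im\pi/N}$ is $2if_m$.

Conversely, (a) and (b) make $R_\pm=e^{\pm\mu x}\rho_\pm$ entire functions with $q\tilde R_\pm=-R_\pm$. Such a function is a polynomial of degree at most $2N$ in which $z^n$ and $z^{2N-n}$ have opposite coefficients. It therefore equals $\Phi_\pm-q\tilde\Phi_\pm$ for exactly one $\Phi_\pm$ of degree less than $N$. Hence every pair $\rho_\pm$ with (a)–(c) comes from exactly one $(\vec f,c)$.

At $z=e^{\pm i(j+1/2)\pi/N}$, the sum $\rho_++\rho_-$ is four times the left side of (1.5). So (1.5) is the condition

(d) $\rho_++\rho_-=4F$ wherever $q=-1$.

Conditions (c) and (d) say that

$$\chi_1=\frac{\rho_+-\rho_-}{2(1-q)},\qquad\chi_2=\frac{\rho_++\rho_--2(1-q)F}{2(1+q)}$$

belong to $\mathcal O$. Condition (a) says that $\tilde\chi_1=\chi_1$ and $\tilde\chi_2=-\chi_2$. Thus the pairs with (a), (c) and (d) are parametrized by an arbitrary $\chi=\chi_1+\chi_2\in\mathcal O$:

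$$\rho_+=(1-q)F+\chi-q\tilde\chi,\qquad\rho_-=(1-q)F-\tilde\chi+q\chi.$$

With $V=e^{\mu y}\chi$ we get $e^{\pm\mu y}\rho_\pm=u_\pm$. So (b) is admissibility, and (2.3) follows. □

Next we put the known continuous inversion formula [1, 15] into the same notation. Split the Laurent series of $Fe^{\mu y}$ as

$$Fe^{\mu y}=h_++\tilde h_-,\qquad h_\pm\ \text{entire},\quad h_+(0)=h_-(0), \tag{2.4}$$

and set $V^\circ=h_+-\tilde h_-$.

**Lemma 3**. *The equation $H_\mu f+c\cosh(\mu s)=F$ has exactly one solution in $L^2_d(I)\times\mathbb C$. It is given by*

$$2if^\circ(\cos\theta)=\big[e^{-\mu y}V^\circ-e^{\mu y}\tilde V^\circ\big]_{z=e^{i\theta}}\quad(0<\theta<\pi),\qquad c^\circ=2h_+(0). \tag{2.5}$$

**Proof**. Define $\Phi_\pm$ in the Hardy space $H^2$ as before, using the full sine series of $e^{\pm\mu t}f$. By (1.2), the problem is to find $\Phi_\pm$ with $\Phi_+(0)=\Phi_-(0)$ such that, on the unit circle,

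$$e^{-\mu x}(\Phi_+-\tilde\Phi_+)=e^{\mu x}(\Phi_--\tilde\Phi_-),\qquad e^{-\mu x}(\Phi_++\tilde\Phi_+)+e^{\mu x}(\Phi_-+\tilde\Phi_-)=4F.$$

These are the odd and even parts of $e^{-\mu x}\Phi_++e^{\mu x}\tilde\Phi_-=2F$. Multiplying by $e^{\mu y}$ and comparing with (2.4), we find the unique solution $e^{\mp\mu z}\Phi_\pm=2h_\pm$. Then $e^{-\mu x}\Phi_+=F+e^{-\mu y}V^\circ$, which gives (2.5). □

We will use one known pair [1, 15] as a test:

$$F=\sinh(\mu s),\qquad h_\pm=\pm\tfrac12(1-e^{\mp\mu z}),\qquad f^\circ=\sin(\mu w),\qquad c^\circ=0. \tag{2.6}$$

The map $z\mapsto y$ sends $0<|z|<1$ conformally onto the complement of the segment $[-i,i]$. On that complement we regard $b_+$ as a function of $y$ and write $b(y)=z^{2N}e^{2\mu y}$. Consider entire functions $\psi$ with

$$\psi(-y)-b(y)\psi(y)\to\alpha\qquad(y\to\infty). \tag{2.7}$$

**Lemma 4**. (i) *We have $\mu\in Z_N$ if and only if (2.7) with $\alpha=0$ has a nonzero solution. In that case $\mathbf A_\mu$ itself has a nonzero null vector.*

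(ii) *If $\psi$ satisfies (2.7) with $\alpha=1$, then (1.5) with $F=\sinh(\mu s)$ is solved by $c=0$ and*

$$2if_m=\big[e^{-\mu y}\psi(-y)-e^{\mu y}\psi(y)\big]_{y=-iw(t_m)}. \tag{2.8}$$

**Proof**. (i) Let $F=0$. For $V=\psi(-y)$ we have $u_+=\psi(-y)-b\psi(y)$ and $u_-(z)=-u_+(-z)$. So $V$ is admissible exactly when (2.7) holds with $\alpha=0$. Then $c=0$, and Lemma 2 gives $\vec f\ne0$ if $\psi\ne0$.

Conversely, let $V\ne0$ be admissible. The function $V(-1/z)$ is admissible too, since its functions (2.2) are $-u_\mp(-z)$. We may therefore assume that $V(-1/z)=\pm V(z)$. With the plus sign, $V$ is an entire function of $y$ and we are done. With the minus sign, $V(\pm i)=0$, so $V=x\psi(-y)$ with $\psi$ entire. Then $u_+=x[\psi(-y)-b\psi(y)]$ is bounded near $z=0$, and the bracket tends to zero.

(ii) Take $V=\psi(-y)-e^{\mu y}\cosh(\mu x)$. Then $u_+=\psi(-y)-b\psi(y)-(1-q)e^{-\mu z}$ and $u_-(z)=-u_+(-z)$. Both tend to zero as $z\to0$, and (2.3) becomes (2.8). □

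**Remark 1**. The column $\cosh(\mu s)$ in (1.5) matters. For $F=1$, Lemma 3 gives $c^\circ=J_0(\mu)$, the Bessel function. At its zeros, the first of which is $\mu=2.4048\ldots$, there is thus an $f\ne0$ with $H_\mu f=1$. The adjoint $H_0^*$ is a left inverse of $H_0$ and annihilates constants, so $H_0^*(H_\mu-H_0)f=-f$. Contrary to a suggestion in [14, Section V], the compact part $H_\mu-H_0$ is therefore not always a strict contraction in $L^2_d(I)$.

## III. Stable Inversion inside the Eye-Shaped Region

The case $\mu=0$ is settled by (1.2). In this section $\kappa=\mu/N\neq0$ lies in the cut plane, and we assume that

$$|\mu|\le\lambda N\qquad\text{or}\qquad|\Omega(\kappa)|^{2N}\le\tfrac13. \tag{3.1}$$

Put $\delta=|\Omega(\kappa)|^{2N}$ and $r=|\zeta|$. By Lemma 1, on the circle $|z|=r$ we have $|b_\pm|\le\delta\le1$ and $|b_+b_-|=r^{4N}$. It follows that

$$r^{2N}\le\tfrac13,\qquad\tfrac12\max_{|z|=r}(|b_+|+|b_-|)+\delta r^2\le\tfrac23. \tag{3.2}$$

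This is immediate if $\delta\le1/3$. If $|\mu|\le\lambda N$, use $|b_+|+|b_-|\le1+r^{4N}$ and $r^2<0.15$.

For $g=\sum g_nz^n\in\mathcal O$, let $Pg=\sum_{n\le0}g_nz^n$. Let $\|g\|_r$ be the root mean square of $g$ on $|z|=r$, and let $[g]$ be its root mean square on the $2N$-th roots of unity. On each residue class modulo $2N$, the sum of $r^{2|n|}$ is at most $(1+r^{4N})/(1-r^{4N})\le5/4$. The Cauchy–Schwarz inequality gives

$$[g]^2=\sum_{k=0}^{2N-1}\Big|\sum_{n\equiv k}g_n\Big|^2\le\frac54\sum_n|g_n|^2r^{-2|n|}. \tag{3.3}$$

If $\vec f$ is formed from any $V\in\mathcal O$ by the first formula of (2.3), then $i\vec f$ samples the odd part of $e^{-\mu y}V$. Hence

$$\|\vec f\|_N\le e^{|\eta|}[V]. \tag{3.4}$$

**Lemma 5**. *Under (3.1) we have $\mu\notin Z_N$. For entire $F$, the solution of (1.5) satisfies*

$$\|\vec f-f^\circ\|_N\le\tfrac{3\sqrt5}2e^{|\eta|}M,\qquad M^2=\|Pg_+\|_r^2+\|Pg_-\|_r^2,\quad g_\pm=2b_\pm\tilde h_\pm. \tag{3.5}$$

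**Proof**. Let $V=V^\circ+W$ be admissible. By (2.4), $qFe^{\pm\mu y}=b_\pm(\tilde h_\pm+h_\mp)$. Substitution in (2.2) yields

$$W-b_+\tilde W-g_+=u_+-2h_+,\qquad\tilde W-b_-W+g_-=-(u_--2h_-). \tag{3.6}$$

The right sides are entire and have opposite values at $0$.

Put $W_1=PW$, $W_2=P\tilde W$ and $S^2=\|W_1\|_r^2+\|W_2\|_r^2$. Take the inner products of the two equations with $W_1$ and $W_2$ on $|z|=r$, and add them. The right sides cancel, because $W_1$ and $W_2$ have the same constant term. Thus

$$S^2=\langle b_+\tilde W+Pg_+,W_1\rangle+\langle b_-W-Pg_-,W_2\rangle.$$

Comparing coefficients shows that $\|\tilde W-W_2\|_r\le r^2\|W_1\|_r$ and $\|W-W_1\|_r\le r^2\|W_2\|_r$. By (3.2),

$$S^2\le\max_{|z|=r}(|b_+|+|b_-|)\,\|W_1\|_r\|W_2\|_r+\delta r^2S^2+MS\le\tfrac23S^2+MS.$$

Therefore $S\le3M$. For $F=0$ this forces $V=0$, so $\mu\notin Z_N$ by Lemma 2. In general, (3.3) gives $[W]\le\frac{\sqrt5}2S$, and (3.4) applied to $W$ proves (3.5). □

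**Theorem 1**. *Let $N\ge2$ and assume (3.1). Then (1.5) has a unique solution for every data vector. Let $F$ be the polynomial of degree less than $N$ that interpolates the data, and let $f^\circ$ be the exact solution (2.5). Then*

$$\|\vec f\|_N\le21\,e^{2|\eta|}\|F\|_N,\qquad\|\vec f-f^\circ\|_N\le17\,|\Omega(\mu/N)|^Ne^{2|\eta|}\|F\|_N. \tag{3.7}$$

**Proof**. Normalize $\|F\|_N=1$. By discrete orthogonality, $F(x)$ has root mean square $1$ on the unit circle. Since $z^NF$ is a polynomial in $z$ and $|z^Ne^{\pm\mu y}|^2=|b_\pm|$, we have

$$\|qFe^{\pm\mu y}\|_r\le\delta^{1/2}. \tag{3.8}$$

By (2.4), $\|h_+\|_r^2+\|h_-\|_r^2\le e^{2|\eta|}$. The identity $g_\pm=2qFe^{\pm\mu y}-2b_\pm h_\mp$ now gives

$$M\le2\sqrt2\,\delta^{1/2}+2\delta e^{|\eta|}\le5\delta^{1/2}e^{|\eta|}.$$

With Lemma 5, this proves the second inequality.

For the first, write $Fe^{\mu y}=\sum G_nz^n$, so that $V^\circ=\sum\mathrm{sgn}(n)G_nz^n$. The indices $|n|<2N$ meet each residue class at most twice, so they contribute at most $\sqrt2e^{|\eta|}$ to $[V^\circ]$. On the roots of unity, the part with $n\le-2N$ equals $-P(qFe^{\mu y})$. It contributes at most $\sqrt5/2$, by (3.3) and (3.8). Replacing $z$ by $1/z$ gives the same bound for $n\ge2N$. Hence $\|f^\circ\|_N\le4e^{2|\eta|}$ by (3.4), and the triangle inequality completes the proof. □

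Formula (2.5) gives $\|f^\circ\|_d\le e^{2|\eta|}\|F\|_d$ for the continuous problem. The discrete inverse thus obeys the same bound up to an absolute constant.

**Corollary 1**. *Under (3.1), the solution of (1.5) with $F=\sinh(\mu s)$ satisfies*

$$\|\vec f-\sin(\mu w)\|_N\le5\,|\Omega(\mu/N)|^{2N}e^{|\eta|}.$$

**Proof**. By (2.6), $g_\pm=\pm(b_\pm-qe^{\mp\mu z})$. So $Pg_\pm=\pm Pb_\pm$ and $M\le\sqrt2\,\delta$. □

For real $\mu$ the matrix is never singular [14]. The points $\pm1$ of the boundary of $K$ are nevertheless the threshold for accuracy.

**Corollary 2**. *Let $\mu$ be real, with $\mu/N\to a>0$ as $N\to\infty$. Let $f_N$ be the sine polynomial of degree less than $N$ in $\theta=\arccos t$ that interpolates the solution of (1.5) with $F=\sinh(\mu s)$. If $a<1$, then $\|f_N-\sin(\mu w)\|_d\to0$ exponentially in $N$. If $a>1$, then*

$$\liminf\|f_N-\sin(\mu w)\|_d^2\ge\pi^{-1}\arccos(1/a).$$

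**Proof**. Write $\sin(\mu\sin\theta)=\sum a_n\sin n\theta$. If $a<1$, Cauchy's estimate on $|z|=r$ gives $|a_n|\le2\delta^{1/2}r^{n-N}$. The interpolation error is at most $2\sum_{n\ge N}|a_n|$, and Corollary 1 applies.

For $a>1$, differentiate $l$ times and use Parseval's identity and the Riemann–Lebesgue lemma:

$$\frac12\sum_n|a_n|^2(n/\mu)^{2l}\to\frac1{2\pi}\int_0^\pi\cos^{2l}\theta\,d\theta,\qquad l=0,1,\ldots$$

By the method of moments, $\frac12\sum_{n\ge N}|a_n|^2\to\pi^{-1}\arccos(1/a)$. This part of the series is orthogonal to $f_N$. □

## IV. Singular Constants along the Boundary

Fix $L>0$ and a point $\kappa$ of the cut plane with $|\Omega(\kappa)|=1$. The numbers $\sigma$ and $\zeta$ now refer to this fixed point. We consider

$$\mu=N\kappa+\nu,\qquad|\nu|\le(L+1)\log N,\qquad N\to\infty.$$

All estimates are uniform in $\nu$. The letters $C$ and $\beta$ denote positive constants independent of $N$ and $\nu$. With principal powers of $\sigma$, define

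$$y_0=\frac\sigma\kappa,\qquad X=\Omega(\kappa)^{2N}e^{2\nu y_0},\qquad X_k=\frac{(-1)^k\sqrt{2\pi}}{k!}(8N)^{k+1/2}\sigma^{3k+3/2}. \tag{4.1}$$

Fix an integer $A\ge1$ such that $|X|\le N^A$.

Let $\Gamma$ be the image of $|z|=|\zeta|$ in the $y$-plane. It is an ellipse around $[-i,i]$ with $\Gamma=-\Gamma$, and it is parametrized by (1.8) with $|\vartheta|\le\pi$. We orient it counterclockwise, which is the direction of decreasing $\vartheta$. On $\Gamma$,

$$b=X\exp\{-2N\sigma(1-\cos\vartheta)+2iN(\vartheta-\sin\vartheta)+2\nu(y-y_0)\}. \tag{4.2}$$

Since $\mathrm{Re}\,\sigma>0$ and $|\nu(y-y_0)|\le C|\vartheta|\log N$, it follows that

$$|b|\le C|X|e^{-\beta N\vartheta^2}. \tag{4.3}$$

Let $\Pi$ be the bounded Cauchy projection of $L^2(\Gamma)$ onto boundary values of functions holomorphic inside $\Gamma$. Put $Qg(y)=(\Pi g)(-y)$.

**Lemma 6**. *The entire solutions of (2.7), restricted to $\Gamma$, are exactly the solutions in $L^2(\Gamma)$ of*

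$$\psi=\alpha+Q(b\psi). \tag{4.4}$$

**Proof**. Put $v(y)=\psi(-y)-b(y)\psi(y)$. If (2.7) holds, then $\Pi v=\alpha$, which is (4.4).

Conversely, a solution of (4.4) extends holomorphically inside $\Gamma$. The function $v=\alpha-(\mathbf I-\Pi)(b\psi)$ extends holomorphically outside, with $v(\infty)=\alpha$. Since $b(y)b(-y)=z^{4N}$, on $\Gamma$ we have

$$\psi(y)=\frac{v(-y)+b(-y)v(y)}{1-z^{4N}}.$$

The right side is holomorphic outside $\Gamma$. The two extensions have the same $L^2$ boundary values, so by Cauchy's formula they form one entire function. The identity defining $v$ persists outside $\Gamma$ and gives (2.7). □

We use three standard facts about a trace class operator $T$ with singular values $\mathrm{sv}_n(T)$ [6, Chapters IV–V; 12, Chapter 3]. First, $\mathbf I-T$ is invertible if and only if $\det(\mathbf I-T)\ne0$. Second, if $T$ has a continuous kernel, its determinant is given by Fredholm's series. Third,

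$$|\det(\mathbf I-T)|\le\prod_n(1+\mathrm{sv}_n(T)),\qquad\|(\mathbf I-T)^{-1}\|\le\frac{\prod_n(1+\mathrm{sv}_n(T))}{|\det(\mathbf I-T)|}. \tag{4.5}$$

Next we localize (4.4). Let $\gamma$ be a fixed arc $|\vartheta|\le\vartheta_0$ of $\Gamma$ on which $|y-y_0|\le|y_0|/2$. For a Lipschitz function $\phi$ on $\gamma$, define an operator on $L^2(\gamma)$ by

$$T_\phi g(y)=\frac1{2\pi i}\int_\gamma\frac{b(y')\phi(y')g(y')}{y'+y}\,dy',\qquad T=T_1.$$

The expansion $(y'+y)^{-1}=\sum_n(y_0-y)^n(y'+y_0)^{-n-1}$ has ratio at most $1/3$. Hence $T_\phi$ is of trace class, $\mathrm{sv}_n(T)\le CN^A3^{-n}$, and

$$\prod_n(1+2\,\mathrm{sv}_n(T))\le e^{C\log^2N}. \tag{4.6}$$

Write $b=b_1+b_2$, where $b_1$ equals $b$ on $\gamma$ and vanishes elsewhere. By (4.3), $\|b_2\|_\infty\le Ce^{-\beta N}$. So (4.4) is equivalent to $\psi=(\mathbf I-Qb_2)^{-1}(\alpha+Qb_1\psi)$. This formula determines $\psi$ from $g=\psi|_\gamma$ and reduces (4.4) to

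$$(\mathbf I-T-\mathcal E)g=\alpha(1+e_N),\qquad\|\mathcal E\|+\|e_N\|\le Ce^{-\beta N}. \tag{4.7}$$

Here $\mathcal Eg$ and $e_N$ are obtained by applying $Qb_2(\mathbf I-Qb_2)^{-1}$ to $Qb_1g$ and to $1$, and restricting to $\gamma$. By Lemmas 4 and 6, the points of $Z_N$ in our disc are exactly the zeros of the holomorphic function

$$D(\mu)=\det\big(\mathbf I-(\mathbf I-\mathcal E)^{-1}T\big).$$

Let $\mathcal E'=(\mathbf I-\mathcal E)^{-1}-\mathbf I$. By (4.5) and (4.6), the entire function $\xi\mapsto\det(\mathbf I-(\mathbf I+\xi\mathcal E')T)$ is bounded by $e^{C\log^2N}$ when $|\xi|\,\|\mathcal E'\|\le1$. The Schwarz lemma gives

$$|D(\mu)-\det(\mathbf I-T)|\le2\|\mathcal E'\|e^{C\log^2N}=o(1). \tag{4.8}$$

**Lemma 7**. *Let $p_k=\prod_{j<k}(-X/X_j)$, with $p_0=1$. Uniformly for $\phi$ in a bounded set of Lipschitz functions,*

$$\det(\mathbf I-T_\phi)=\sum_{k=0}^{4A-1}p_k\,[\phi(y_0)^k+o(1)]. \tag{4.9}$$

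**Proof**. Fredholm's series and Cauchy's determinant formula give $\det(\mathbf I-T_\phi)=\sum_k(-1)^kd_k/k!$, where

$$d_k=\int_{\gamma^k}\prod_{j<l}\Big(\frac{y_j-y_l}{y_j+y_l}\Big)^2\prod_{j=1}^k\frac{b(y_j)\phi(y_j)\,dy_j}{4\pi i\,y_j}.$$

First fix $k$. At $\vartheta=0$, the oriented element $dy/(4\pi iy)$ equals $d\vartheta/(4\pi\sigma)$. Near that point each squared ratio is asymptotic to $-(\vartheta_j-\vartheta_l)^2/(4\sigma^2)$. Rescale each $\vartheta_j$ by $\sqrt N$ and apply dominated convergence, using (4.2) and (4.3). For $\mathrm{Re}\,a>0$, the norms of the Hermite polynomials give

$$\frac1{k!}\int_{\mathbb R^k}\prod_{j<l}(\vartheta_j-\vartheta_l)^2e^{-a\sum\vartheta_j^2}d\vartheta=\prod_{j=0}^{k-1}\sqrt{\frac\pi a}\,\frac{j!}{(2a)^j}.$$

With $a=N\sigma$ we obtain

$$\frac{d_k}{k!}=[\phi(y_0)^k+o(1)]\prod_{j=0}^{k-1}\frac X{4\pi\sigma}\sqrt{\frac\pi{N\sigma}}\,\frac{j!}{(-8N\sigma^3)^j}=[\phi(y_0)^k+o(1)]\prod_{j=0}^{k-1}\frac X{X_j}.$$

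It remains to bound the tail. Let $E_k$ be the integral of the modulus of the integrand of $d_k$. The same rescaling gives $E_k\le C_kN^{Ak-k^2/2}$. Thus $E_k\le CN^{A^2/2}$ for $k<4A$, and $E_{4A}\le CN^{-4A^2}$.

On $\gamma$ we have $|y_j-y_l|\le|y_0|\le|y_j+y_l|$, so $E_{k+l}\le E_kE_l$. For large $N$ it follows that $E_k\le CN^{-3A^2}$ for all $k\ge4A$, with $C$ independent of $k$. The tail is therefore $o(1)$, and it is absorbed in the term $k=0$. □

**Theorem 2**. *Let $\Lambda_N$ be the set of $\mu=N\kappa+\nu$ such that*

$$\Omega(\kappa)^{2N}e^{2\nu\sigma/\kappa}=\frac{(-1)^k\sqrt{2\pi}}{k!}(8N)^{k+1/2}\sigma^{3k+3/2} \tag{4.10}$$

*for some integer $0\le k\le\sqrt N$. There are numbers $\varepsilon_N\to0$ with the following property for large $N$. In the disc $|\mu-N\kappa|\le L\log N$, every point of $Z_N$ is within $\varepsilon_N$ of $\Lambda_N$, and every point of $\Lambda_N$ is within $\varepsilon_N$ of exactly one point of $Z_N$.*

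*In particular, every non-real boundary point of $K$ is within $O(N^{-1}\log N)$ of $Z_N/N$.*

**Proof**. For large $N$, the moduli $|X_k|$ increase on $0\le k\le\sqrt N$, and $|X_A|>N^A$. So only indices $k<A$ can satisfy (4.10) in the disc.

Given $\nu$, choose the $k\le A$ for which $\log|X_k|$ is closest to $\log|X|$. For bounded $j$, the ratio $|X_{j+1}/X_j|$ is of order $N$. Hence $|X/X_j|\ge\beta\sqrt N$ for $j<k$, and $|X/X_j|\le C/\sqrt N$ for $k<j<4A$. Thus $|p_k|\ge1$, and the terms $k$ and $k+1$ dominate (4.9). With (4.8),

$$D(\mu)=p_k\Big[1-\frac X{X_k}+o\Big(1+\Big|\frac X{X_k}\Big|\Big)\Big]. \tag{4.11}$$

At a zero of $D$ we must have $X/X_k=1+o(1)$. So every zero is within $o(1)$ of $\Lambda_N$.

Near a point $\mu_*\in\Lambda_N$ we have $X/X_k=e^{2y_0(\mu-\mu_*)}$. Apply Rouché's theorem to $D/p_k$ on $|\mu-\mu_*|\le1/|y_0|$. It gives exactly one zero there, and by (4.11) that zero is $\mu_*+o(1)$. For the last assertion, take $k=0$ and $L$ large enough. □

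**Corollary 3**. *Let $\sigma_0=\sqrt{1+\lambda^2}$. For large $N$, there is a smallest $\eta_N>0$ at which the matrix $\mathbf A_{i\eta_N}$ has a nonzero null vector, and*

$$\eta_N=\lambda N+\frac\lambda{2\sigma_0}\log\Big[\sqrt{2\pi}\,(8\sigma_0^3N)^{k+1/2}\Big]+o(1),\qquad k=\begin{cases}0,&N\text{ even},\\1,&N\text{ odd}.\end{cases} \tag{4.12}$$

*Hence $\lambda$ cannot be replaced by a larger number in Theorem 1.*

**Proof**. By Lemma 4, $\mathbf A_\mu$ has a nonzero null vector exactly when $\mu\in Z_N$. Theorem 1 excludes $0<\eta\le\lambda N$.

Apply Theorem 2 with $\kappa=i\lambda$ and $L=1$. Then $\Omega(\kappa)=i$ and $X=(-1)^Ne^{-2i\sigma_0\nu/\lambda}$. For each $k\equiv N\pmod2$, exactly one solution of (4.10) lies on the imaginary axis. All other points of $\Lambda_N$ are at distance at least $\pi\lambda/(2\sigma_0)$ from the axis.

The set $Z_N$ is symmetric about this axis. So the unique singular constant near an imaginary point of $\Lambda_N$ is itself imaginary. The smallest $k\equiv N\pmod 2$ gives (4.12). □

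Finally we examine the computed solution between the singular constants. For $\mu=i\eta$, the pair (2.6) says that the data $\sin(\eta s)$ come from $\sinh(\eta w)$.

**Theorem 3**. *Fix a real number $\tau\notin\{\frac12,\frac32,\ldots\}$, and let $k$ be the nonnegative integer nearest to $\tau$. Put*

$$\eta=\lambda N+\frac{\lambda\tau}{2\sigma_0}\log N,\qquad\omega=\frac{\sigma_0-\lambda}{\sigma_0+\lambda}=0.288\ldots$$

*For large $N$ we have $i\eta\notin Z_N$, and the solution of (1.5) with $\mu=i\eta$ and $F=\sin(\eta s)$ satisfies*

$$\|\vec f-(-\omega)^k\sinh(\eta w)\|_N=o\big(\|\sinh(\eta w)\|_N\big). \tag{4.13}$$

*The relative error therefore tends to $0$ if $\tau<\frac12$, and to a limit greater than $0.9$ if $\tau>\frac12$.*

**Proof**. Take $\kappa=i\lambda$ and $L>|\tau|$. Then $|X|=N^\tau$, so the single term $k$ dominates (4.9). In particular $|\det(\mathbf I-T)|\ge1/2$ for large $N$. By (4.5) and (4.6), $\|(\mathbf I-T)^{-1}\|\le e^{C\log^2N}$.

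Hence (4.7) is uniquely solvable, and $i\eta\notin Z_N$. For $\alpha=1$, its solution differs from $(\mathbf I-T)^{-1}1$ by $O(e^{-\beta N})$. The corresponding $\psi$ has norm at most $e^{C\log^2N}$ in $L^2(\Gamma)$.

For $y\in[-i,i]$, define the functional

$$\ell_y(g)=\frac1{2\pi i}\int_\gamma\frac{b(y')g(y')}{y'+y}\,dy'.$$

Evaluate (4.4) at the interior point $y$ by Cauchy's formula. The contribution of $b_2$ is exponentially small. The formula for a rank-one perturbation of a determinant then gives

$$\psi(y)=1+\ell_y\big((\mathbf I-T)^{-1}1\big)+o(1)=\frac{\det(\mathbf I-T+1\otimes\ell_y)}{\det(\mathbf I-T)}+o(1).$$

The operator $T-1\otimes\ell_y$ has kernel

$$\frac{b(y_2)}{2\pi i}\,\frac{y-y_1}{(y_1+y_2)(y+y_2)}.$$

Its Fredholm series is therefore that of $T_\phi$ with $\phi(y')=(y-y')/(y+y')$. By Lemma 7,

$$\psi(y)=\Big(\frac{y-y_0}{y+y_0}\Big)^k+o(1)\qquad\text{uniformly on }[-i,i].$$

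Since $y_0=-i\sigma_0/\lambda$, the limit at $y=-i$ is $(-\omega)^k$.

By (2.8), with $w_m=w(t_m)$, the solution for the data $\sin(\eta s)$ is

$$f_m=\tfrac12\big[e^{\eta w_m}\psi(-iw_m)-e^{-\eta w_m}\psi(iw_m)\big].$$

For any $\varepsilon>0$, the nodes with $w_m\le1-\varepsilon$ contribute $O(e^{(1-\varepsilon)\eta})$ to the left side of (4.13). The node nearest to $0$ shows that $\|\sinh(\eta w)\|_N\ge\beta N^{-1/2}e^\eta$, so this contribution is negligible. At the other nodes, $\psi(-iw_m)=(-\omega)^k+O(\varepsilon)+o(1)$. Letting $\varepsilon\to0$ proves (4.13). For $k\ge1$ we have $|1-(-\omega)^k|\ge1-\omega^2>0.9$. □

## V. Conclusion and Discussions

The restriction $|\eta|<\pi/4$ on the discrete inversion of [14] comes from the contraction argument. The matrix itself stays invertible up to $|\mu|=\lambda N$, which covers all $|\mu|\le169$ on the grid $N=256$ used there. The continuous transform is injective for every $\mu$, so the failure beyond this range is caused by sampling alone. At a singular constant the rectangular matrix $\mathbf A_\mu$ loses injectivity, and a least squares formulation does not restore uniqueness.

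The sampling requirement depends on the direction of $\mu$. For real attenuation, Corollary 2 places the threshold for accuracy at $N\sim|\mu|$, in line with the observation in [7]. For $\mu=i\eta$, the threshold is $N\sim1.509|\eta|$, or about $4.74$ nodes per period of $\cos(\eta s)$. These statements concern exact arithmetic. For large $|\eta|$, the factor $e^{2|\eta|}$ in (3.7) also applies to noise and rounding errors in the data.

Two regimes are not treated here. We have not described $Z_N$ near the corners $\mu=\pm N$, where $\sigma$ vanishes. Nor have we described it when $\mu/N$ is non-real and lies at a fixed distance outside $K$.
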